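# Asynchronous Games on Petri Nets Are Undecidable for Every Non-Rabin Muller Condition and Σ¹₂-Complete for Two Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Adobbati, Bernardinello and Pomello on the unfolding of a distributed Petri net. A strategy sees the current cut, so it knows every past event, but not the order in which concurrent events occurred. Goals are built from Boolean combinations of places and are evaluated on fair firing sequences. We prove that a Muller condition gives a decidable game if, and only if, it is a Rabin condition. For every other Muller condition the game is $\Pi^1_1$-hard, even with a single controllable transition. For the conjunction of two reachability goals it is $\Sigma^1_2$-complete, even with one user who moves at most twice. All LTL goals are decidable if the environment cannot fire infinitely many transitions in a row.

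## 1 Introduction

In the game of [1], a team of users controls part of a distributed Petri net against an environment. Their strategies are functions on the cuts of the unfolding. For memoryless strategies and ATL goals without the next operator, the game is reduced in [1] to a finite concurrent game structure [5].

A cut is an unusual kind of memory. It records all the events that have occurred, yet it does not say which markings the play has crossed. We ask whether the game can still be solved for goals that require memory, such as visiting two sets of markings, or visiting both infinitely often. These goals lie just outside ATL, and are decidable on finite game structures.

The answer is negative, although the net is finite and every place is observable. With Boolean combinations of places as atomic properties, and plays observed one event at a time, we prove three results.

- For a Muller condition, either memoryless strategies suffice and the game is decidable, or the game is $\Pi^1_1$-hard. The first case holds exactly for Rabin conditions, where it follows from a classical theorem. The second case is our contribution.
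- For goals $\mathbf F\varphi\wedge\mathbf F\psi$ the game is $\Sigma^1_2$-complete, and no LTL goal is harder. Some such games can be won, but not by a hyperarithmetical strategy.
- Every LTL goal is decidable if the environment cannot run forever on its own.

Sections 2 and 3 recall the nets and the game. In Sect. 4.1–4.3 we build a net whose interleavings check computations of a Turing machine. We use it for Muller goals in Sect. 4.4, and for two reachability goals in Sect. 4.5. Section 5 treats the decidable class of nets, and Sect. 6 discusses related works and open points.

## 2 Petri nets

We use finite contact-free elementary net systems $\Sigma=(P,T,F,m_0)$ [14]. A marking is a set of places. A transition $t$ is *enabled* at a reachable marking $m$ when ${}^\bullet t\subseteq m$, and firing it gives $(m\setminus{}^\bullet t)\cup t^\bullet$. A *deadlock* enables no transition. Two transitions are *independent* if no place is adjacent to both.

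**Definition 1.** A *distributed net system* is a net system in which every place and transition has a location among $\mathrm{env},u_1,\dots,u_k$, and each transition has the same location as its input places. Transitions located at env are *uncontrollable*. Those located at $u_i$ belong to *user* $u_i$.

Every finite firing sequence from $m_0$ leads to a B-cut of the unfolding. We call these B-cuts simply *cuts*, and use the following standard facts.

- Two sequences lead to the same cut iff one is obtained from the other by exchanging adjacent independent transitions.
- A cut is determined by its *configuration*, the finite set of events that precede it. Configurations are the causally closed, conflict-free sets of events.
- A cut $\gamma'$ can be reached from $\gamma$ iff its configuration contains that of $\gamma$.

## 3 The game on the unfolding and its goals

**Definition 2.** A *play* is a firing sequence from $m_0$, infinite or ending in a deadlock, that satisfies *progress*: whenever an uncontrollable transition $t$ is enabled, some transition consuming a place of ${}^\bullet t$ occurs afterwards.

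**Definition 3.** A *strategy* of a user maps each cut to a set of his enabled transitions, which we say he *offers*. The strategies of the team must be *non-blocking*: at a cut that is not a deadlock and enables no uncontrollable transition, some user offers a transition.

A play is *consistent* with the strategies if every transition of a user occurs at a cut where it is offered, and no user is *finally postponed*. A user is finally postponed in an infinite play if, from some point on, he always offers something and never moves. The strategies are *winning* if all consistent plays satisfy the goal.

This is the game of [1], with two points read as in the reduction to game structures given there: plays are observed one event at a time, and the users cannot block the system.

A strategy is *memoryless* if it depends only on the marking. For comparison we also use *sequential strategies*, which depend on the whole firing sequence. Like full memory strategies on a game structure, they see the interleaving. Unless so qualified, a strategy is always a function of the cut.

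A *state formula* is a Boolean combination of places. A *goal* is an LTL formula over state formulas, evaluated on the sequence of markings of a play. A finite play repeats its last marking forever.

**Definition 4.** A *Muller condition* is a family $\mathcal W$ of subsets of $\{1,\dots,n\}$. Together with state formulas $\varphi_1,\dots,\varphi_n$, it defines the goal
$$\{i:\varphi_i\text{ holds infinitely often}\}\in\mathcal W .$$
The problem $\mathrm{Game}(\mathcal W)$ asks, given a distributed net system and the formulas, whether the users have winning strategies. The family $\mathcal W$ is a *Rabin condition* if the union of two sets outside $\mathcal W$ is always outside $\mathcal W$.

Büchi and parity conditions are Rabin conditions. The condition of $\mathbf{GF}\varphi_1\wedge\mathbf{GF}\varphi_2$ is not.

**Example 1.** As in the last example of [1], let the environment move a token back and forth between two places, $c_0$ and $c_1$. Independently, a user can move a token from $a_0$ to $a_1$ by $t_1$, and then to $a_2$ by $t_2$. The goal is $\mathbf F(a_1\wedge c_1)\wedge\mathbf F a_2$.

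A sequential strategy wins by firing $t_1$, waiting until it has seen $c_1$, and then offering $t_2$ forever. On cuts, the user must offer each of $t_1,t_2$ at all but finitely many of the cuts enabling it, or the environment can ignore him forever. So, at a late moment when $c_0$ is marked, $t_1$ and $t_2$ can occur consecutively, and he loses.

## 4 Reduction of problems on trees to games on Petri nets

### 4.1 Trees and certificates

A *tree* is a nonempty prefix-closed set $\mathcal T\subseteq\mathbb N^*$, given by a program that decides it. A *branch* is an infinite sequence whose finite prefixes all lie in $\mathcal T$. The *parity* of a sequence is obtained by reducing each term modulo 2.

We use two problems, which are hard by the normal form theorem for the analytical hierarchy [12].

- **(T1)** "$\mathcal T$ has no branch" is $\Pi^1_1$-hard.
- **(T2)** "Some $x\in\{0,1\}^\omega$ is not the parity of a branch of $\mathcal T$" is $\Sigma^1_2$-hard.

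For (T2), write a $\Sigma^1_2$ statement as $\exists x\in\{0,1\}^\omega\,\forall y\in\mathbb N^\omega\,\exists k\ \neg R(x|_k,y|_k)$, with $R$ decidable. Then merge $x$ and $y$ into the sequence $(2y_i+x_i)_i$.

The *code* of $(n_1,\dots,n_k)$ is $0^{n_1}1\cdots0^{n_k}1$. If infinitely many prefixes of an infinite binary word are codes of nodes of $\mathcal T$, these nodes lie on one branch.

The next lemma is a form of Post's correspondence construction [13]. We consider finite automata whose edges have labels $\mathrm{out}(\lambda)$, $\mathrm{put}(d)$ or $\mathrm{get}(d)$. The initial state $q_{\rm in}$ has no incoming edge, and the final state $q_{\rm fin}\ne q_{\rm in}$ has no outgoing edge. A *block* is a path $b$ from $q_{\rm in}$ to $q_{\rm fin}$. It spells three words, $\mathrm{out}(b)$, $\mathrm{put}(b)$ and $\mathrm{get}(b)$, and it is *valid* if $\mathrm{put}(b)=\mathrm{get}(b)$.

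**Lemma 1.** From a deterministic Turing machine accepting a nonempty language $L$, one can compute such an automaton in which every state lies on a block and $L=\{\mathrm{out}(b): b\text{ valid}\}$.

*Proof.* Write machine configurations as words ending in a separator. The successor map on these words is computed by a finite transducer.

The automaton first outputs a word $w$ while putting the initial machine configuration for $w$. Then, any number of times, it gets a machine configuration while putting its successor. Finally, it gets an accepting one. The words put and got are equal iff they list an accepting computation on $w$. States that lie on no block are deleted. ∎

Our output alphabet consists of $0,1,\dashv,\#_0,\#_1$ and finitely many *opening letters*. An *entry* is a word $o\,w\dashv$, where $o$ is an opening letter and $w\in\{0,1\}^*$ is the *body*. From now on, every word of $L$ is a concatenation of entries and letters $\#_0,\#_1$.

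### 4.2 Construction of a net from a Turing machine

Take the automaton of Lemma 1 and add a *restart* edge $r$ from $q_{\rm fin}$ to $q_{\rm in}$. The *core net* of $L$ has five sequential components.

- $U$ and $V$ are two independent copies of this automaton, starting at $q_{\rm in}$. Their actions follow its edges.
- $S$ toggles between two states, 1 and 2, starting at 1.
- $Y$ produces an arbitrary sequence of bits. Initially it has no token.
- $Z$ starts at 0 and follows the path
$$0\xrightarrow{\ go\ }1\xrightarrow{\ close\ }2\xrightarrow{\ finish\ }3\xrightarrow{\ stop\ }\mathit{done}.$$

Each local state is a place, and *stop* is a single transition. Every other step between local states is called an *action*. An action $a$ consists of two transitions: $a^-$ moves the token to a private place $\mathrm{busy}(a)$, and $a^+$ moves it to the target state. The transition $go^+$ also starts $Y$.

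For each choice of local states of $U,V,S,Y$, a transition *clear* consumes these states and *done*, and marks a place *end*. Each component holds at most one token, so the net is contact-free.

State 3 of $Z$ and *stop* belong to the user. The location of state 0 and $go^-$ will be chosen later. Everything else belongs to the environment. Before *clear*, a cut is determined by the sequences of transitions of the five components.

The components never wait for one another. However, the goal will single out the interleavings in which they appear to communicate on three *channels*.

| Channel | Sending | Receiving | Counted since |
|---|---|---|---|
| copy | $U$ sends the name of each edge it takes | $V$ receives the name of each edge it takes | the start |
| queue | $U$ sends $d$ at $\mathrm{put}(d)$ | $V$ receives $d$ at $\mathrm{get}(d)$ | the component's last restart, or the start |
| entry | $V$ sends each bit it outputs | $Y$ receives each bit it produces | $V$'s last opening letter; the start of $Y$ |

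We enlarge the local states with finite local memory. For each channel, the sender and the receiver store their own count modulo 2, and the sender stores the last letter sent. Moreover, $V$ stores its last edge. This memory does not restrict the behaviour of any component.

A channel is *empty* when the two counts agree modulo 2. An action *respects* a channel in three cases:

- it does not use the channel;
- it sends, and the channel is empty;
- it receives the last letter sent, and the channel is not empty.

Suppose that a channel is empty, and that the following actions respect it and do not reset its counts. Then sending and receiving alternate, and the words sent and received are equal whenever the channel is empty again.

**Definition 5.** An action is *legal* if no other action is in progress and the applicable rules below hold. The rules refer to the source state of the action and the current states of the other components.

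1. A toggle of $S$ requires that $U$ and $V$ be at $q_{\rm in}$ and that *copy* be empty.
2. If $S=1$, an action of $U$ or $V$ must respect *copy*. If $S=2$, it must respect *queue* and must not be a restart.
3. If $Z=1$, an action of $V$ must also respect *entry*, and the last edge of $V$ must not output $\dashv$. An action of $Y$ requires $Z=1$ and must respect *entry*.
4. The action *go* requires that $S=2$ and that the last edge of $V$ output an opening letter.
5. The action *close* requires that the last edge of $V$ output $\dashv$ and that *entry* be empty.
6. The action *finish* requires that $U$ and $V$ be at $q_{\rm fin}$ and that *queue* be empty.

The state formula $\mathit{bad}$ is the disjunction, over all actions $a$ of the core, of "$\mathrm{busy}(a)$ is marked and $a$ is not legal". A firing sequence is *silent* if none of its markings satisfies $\mathit{bad}$.

### 4.3 Relation between silent sequences and certificates

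**Lemma 2.** In a silent sequence ending with $Z=3$, the components $U$ and $V$ follow paths $h\,b$ and $h\,b'$. Here $h$ is a concatenation of blocks, each followed by $r$, and $b,b'$ are blocks with $\mathrm{put}(b)=\mathrm{get}(b')$. The action *go* occurs when the last edge of $V$ is an edge of $b'$ that outputs an opening letter. If $b'$ is valid, the word of $Y$ is the body of the entry opened there.

*Proof.* In a silent sequence the actions do not overlap. By rules 1 and 4, $V$ moves with $S=2$ before *go*.

Consider the first move of $U$ or $V$ with $S=2$. All their earlier moves respected *copy*. By rule 1, at the preceding toggle they had followed the same path $h$, ending at $q_{\rm in}$, and so *queue* was empty.

The component that moves leaves $q_{\rm in}$, and by rule 2 it cannot return. Hence no further toggle or restart occurs, and all later actions respect *queue*. Rule 6 gives blocks $b,b'$ with $\mathrm{put}(b)=\mathrm{get}(b')$. No action is legal after *finish*.

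Rule 4 gives the position of *go*, after which *entry* is empty. If $b'$ is valid, $V$ goes on to output a body $w$ and then $\dashv$. By rule 3 it then waits for *close*. By rules 3 and 5, $Y$ has produced exactly $w$ at that point, and it does not move again. ∎

A single silent sequence compares $b$ with $b'$, but cannot check that they are equal. The key observation is that silent sequences leading to *later* cuts of the same run perform this check.

**Lemma 3.** Let $\pi$ be an infinite firing sequence of the core that satisfies progress and contains *go*.

1. The components $U,V,S,Y$ move infinitely often, $Z$ reaches 3, and $\mathit{bad}$ holds infinitely often.
2. Suppose that infinitely many cuts of $\pi$ with $Z=3$ can be reached by silent sequences. Then, for each such silent sequence, the blocks $b,b'$ of Lemma 2 are equal and valid.

*Proof.* Since $\pi$ is infinite, *clear* does not occur. Each of $U,V,S$, and $Y$ once started, always has an enabled uncontrollable transition. By progress they all move infinitely often, and *close* and *finish* occur. Every later action of $Y$ is illegal. This proves (1).

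For (2), the paths $h\,b$ are arbitrarily long prefixes of the path of $U$, each ending at $q_{\rm fin}$. They therefore contain arbitrarily many restarts, so the paths $h$ are arbitrarily long. Each $h$ is also a prefix of the path of $V$. Hence $U$ and $V$ follow the same infinite path.

For any of the silent sequences, both $b$ and $b'$ are the segment of this path from the end of $h$ to the next visit to $q_{\rm fin}$. Thus $b=b'$ and $\mathrm{put}(b)=\mathrm{get}(b)$. ∎

Conversely, fix a sequence $b_1,b_2,\dots$ of valid blocks. The $n$-th *tour* $\tau_n$ is the following sequence of actions.

- $S$ toggles $2n-2$ times.
- $U$ and $V$ follow $b_1r\cdots b_{n-1}r$, taking each edge in turn, $U$ first.
- $S$ toggles once more.
- $U$ and $V$ follow $b_n$. For $i=1,2,\dots$, first $U$ advances through its $i$-th put, and then $V$ through its $i$-th get. Finally both complete the block.

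We call the fourth part the *last leg* of $\tau_n$. For a binary word $w$, let $\gamma(n,w)$ be the cut at which $U,V,S$ have done the same as in $\tau_n$, $Y$ has produced $w$, and $Z=3$.

**Lemma 4.**

1. Every tour is silent. There is an infinite sequence $\pi_0$ of actions of $U,V,S$, in which all three move infinitely often, that crosses every cut of the last leg of every tour.
2. For each entry of $\mathrm{out}(b_n)$, with body $w$, there is a silent sequence leading to $\gamma(n,w)$ that follows $\tau_n$ until $V$ has output the opening letter of that entry, and then performs *go*.
3. If $n<n'$ and $w$ is a proper prefix of $w'$, then $\gamma(n',w')$ is reachable from $\gamma(n,w)$ by uncontrollable transitions, with each of $U,V,S,Y$ moving.

*Proof.* Tours obey rules 1 and 2 because $b_n$ is valid. From the end of $\tau_n$, a restart of $U$, a restart of $V$ and two toggles lead to the first cut of the last leg of $\tau_{n+1}$. This gives $\pi_0$.

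For (2), insert into $\tau_n$ the action *go* just after the opening letter, an action of $Y$ just after each bit of the body, *close* just after $\dashv$, and *finish* at the end. All actions are legal.

For (3), the sequence of each of the four components at the first cut is a proper prefix of its sequence at the second. ∎

### 4.4 Winning strategies for Muller goals

We use the following classical result [15]. Consider a finite turn-based game in which the winner of a path depends only on the set of vertices visited infinitely often. If the sets that are winning for the opponent are closed under union, then a player who has a winning strategy has a positional one.

**Theorem 1.** Let $\mathcal W$ be a Muller condition.

1. If $\mathcal W$ is a Rabin condition, users who can win with sequential strategies can win with memoryless strategies, and $\mathrm{Game}(\mathcal W)$ is decidable.
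2. Otherwise, $\mathrm{Game}(\mathcal W)$ is $\Pi^1_1$-hard. This holds even for instances with one user who controls a single transition and has a winning sequential strategy.

*Proof.* **(1)** We form a finite turn-based game. At a reachable marking $m$, the team chooses a non-blocking tuple $O$ of offers. The opponent chooses an enabled transition $t$ that is uncontrollable or offered. The path then crosses a vertex $(m,O,t)$ and reaches the next marking. Deadlocks have a self-loop.

A path that reaches no deadlock gives a consistent play iff the following hold infinitely often:

- for each uncontrollable $t$, that $t$ is disabled or a transition sharing an input place with it fires;
- for each user, that he offers nothing or moves.

Declare these requirements satisfied at deadlocks. The opponent wins a path if it meets all of them and violates the goal. His winning sets of vertices are closed under union, since $\mathcal W$ is a Rabin condition.

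Winning sequential strategies give a winning strategy in this game, hence a positional one, hence winning memoryless strategies on the net. Strategies on cuts lie between these two classes. Finite Muller games are decidable [7], so $\mathrm{Game}(\mathcal W)$ is decidable.

**(2)** Choose $A,B\notin\mathcal W$ with $A\cup B\in\mathcal W$. Given a tree $\mathcal T$, let $L$ consist of the entries $o\,w\dashv$, where $o$ is a fixed opening letter and $w$ is the code of a node.

Take the core net of $L$, with *go* uncontrollable, and add an uncontrollable transition from *end* to the initial marking. The user controls only *stop*. Plays divide into *rounds*, each a firing sequence of the core. Since *clear* consumes all tokens, a cut determines the cut of the core reached in the current round.

Let $\varphi_i$ be the disjunction of $\mathit{bad}$, included if $i\in A$, and $\mathit{done}$, included if $i\in B$. A play is won if both $\mathit{bad}$ and $\mathit{done}$ hold infinitely often, and lost if exactly one of them does. We show that the user wins iff $\mathcal T$ has no branch, which suffices by (T1).

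*Suppose that $\mathcal T$ has no branch.* At $Z=3$, let the user offer *stop* iff no silent sequence leads to the current cut of the core. Every round containing *stop* then visits both $\mathit{bad}$ and $\mathit{done}$. So he wins the consistent plays with infinitely many rounds.

The net has no deadlock, so any other consistent play has an infinite last round. By Lemma 3, $\mathit{bad}$ holds infinitely often. If *stop* occurs in this round, $\mathit{done}$ stays marked and the user wins.

If it does not, then infinitely many cuts of the round with $Z=3$ are reached by silent sequences, because the user is not finally postponed. By Lemmas 2 and 3, the word of $Y$ at each of them is the code of a node. These words are arbitrarily long prefixes of one infinite word. Hence $\mathcal T$ has a branch, a contradiction.

*Suppose that $\mathcal T$ has a branch.* Let $w_n$ be the code of its prefix of length $n$, and choose a valid block $b_n$ with output $o\,w_n\dashv$. Fix any strategy. We build a consistent play round by round, considering the cuts $\gamma(n,w_n)$ of the current round.

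- If *stop* is offered at one of them, reach that cut silently by Lemma 4(2), fire *stop* and *clear*, and start a new round.
- Otherwise, cross all these cuts in order by Lemma 4(3). Progress holds, and the user offers nothing infinitely often.

If the first case always applies, $\mathit{done}$ holds infinitely often and $\mathit{bad}$ never holds. If the second case ever applies, $\mathit{bad}$ holds infinitely often and $\mathit{done}$ only finitely often. The user loses either way.

Finally, for every $\mathcal T$, a sequential strategy wins by offering *stop* whenever it is enabled and $\mathit{bad}$ has held in the current round. ∎

In particular, the Rabin conditions are exactly the Muller conditions for which, on every net, the cut is as useful as the whole history.

### 4.5 Winning strategies for two reachability goals

To encode (T2), the user must choose $x$ without seeing the word of $Y$. We therefore give him control of *go*, so that the set of cuts at which he offers it describes $x$. Offering *go* is a risk for him, since it creates silent sequences. We force him to offer it at enough cuts by making him justify each refusal with a true literal of a clause.

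**The clauses.** List the nonempty binary words as $s_1,s_2,\dots$, by length and then lexicographically. Take Boolean variables $\xi_0,\xi_1,\dots$, and let
$$C_j=\xi_{j-1}\vee\neg\xi_j .$$
The first literal is omitted if $s_j\in0^+$, and the second if $s_j\in1^+$.

**Lemma 5.** For every $n\ge1$, every assignment falsifies some $C_j$ with $|s_j|=n$. For every $x\in\{0,1\}^\omega$, some assignment falsifies only clauses $C_j$ such that $s_j$ is a prefix of $x$.

*Proof.* The clauses for length $n$ have the form
$$\neg\xi_a,\quad \xi_a\vee\neg\xi_{a+1},\quad\dots,\quad \xi_{e-1}\vee\neg\xi_e,\quad \xi_e,$$
so they are contradictory.

For the second statement, make $\xi_j$ true iff $s_j$ is lexicographically at least the prefix of $x$ of the same length. The value of $\xi_0$ is arbitrary. If $s_j$ is smaller than that prefix, $\neg\xi_j$ occurs in $C_j$ and is true. If it is larger, $\xi_{j-1}$ occurs in $C_j$ and is true. ∎

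**The language.** Fix a tree $\mathcal T$. For a binary word $s$, let $E(s)$ be the finite set of codes of those nodes whose parity is a prefix of $s$ and whose terms are at most $|s|$.

The *name* of $\xi_i$ is $i\bmod2$. Opening letters are now pairs $(o_0,o_1)\in\{\mathrm{tt},\mathrm{ff},\bot\}^2$. The letter $o^j$ describes $C_j$: its coordinate $c$ is tt if $C_j$ has a positive literal named $c$, ff if it has a negative one, and $\bot$ otherwise.

Let $M_j$ list the entries $o^j\,w\dashv$ for $w\in E(s_j)$, followed by the letter $\#_{(j-1)\bmod2}$. Put
$$L=\{M_1\cdots M_j: j\ge1\}.$$

If $V$ has output $\#_c$ exactly $k$ times in its current block, the *current variable named $c$* is $\xi_{2k+c}$. It is determined by the cut. In a valid block, inside $M_j$ and before its last letter, the current variables are $\xi_{j-1}$ and $\xi_j$.

**The net.** Take the core net of $L$, and give state 0 of $Z$ and $go^-$ to the user. Add the following elements.

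- For $c=0,1$, an action $\mathit{claim}_c$ of $Z$ from state 0 to a new state $\mathit{wait}_c$. Its first transition belongs to the user and its second to the environment.
- Uncontrollable *halting* transitions. Each consumes a place $\mathit{wait}_c$ and one local state of each of $U,V,S$, and marks a place *ask* of the user. There is one for every such choice.
- Two *answers* of the user, from *ask* to new places $\mathit{ans}_{\rm tt}$ and $\mathit{ans}_{\rm ff}$.

The user moves at most twice in any play. We say that he offers an action when he offers its first transition.

Write $\mathit{sign}_c=v$ for the state formula saying that $V$ is not busy and its last edge outputs an opening letter with coordinate $c$ equal to $v$. Let
$$\mathit{said}_v=\bigvee_{c=0,1}\big(\mathrm{busy}(\mathit{claim}_c)\wedge \mathit{sign}_c=v\big).$$
Let $\mathit{late}$ say that, for some $c$, both of the following hold:

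- $\mathrm{busy}(\mathit{claim}_c)$ or $\mathit{wait}_c$ is marked;
- a toggle of $S$, a restart of $V$, or an output of $\#_c$ by $V$ is in progress.

The goal is $\mathbf F\varphi\wedge\mathbf F\psi$, where
$$\varphi=\mathit{bad}\vee \mathit{late}\vee \mathit{said}_{\rm ff}\vee \mathit{ans}_{\rm tt},\qquad
\psi=\mathit{done}\vee \mathit{late}\vee \mathit{said}_{\rm tt}\vee \mathit{ans}_{\rm ff}.$$
A claim made with sign $v\in\{\mathrm{tt},\mathrm{ff}\}$ reaches one target, and the answer $v$ reaches the other. When he answers, however, the user no longer knows where $V$ was at the time of his claim.

**Proposition 1.** If some $x\in\{0,1\}^\omega$ is not the parity of a branch of $\mathcal T$, the user has a winning strategy.

*Proof.* Let $\beta$ be the assignment given by Lemma 5 for $x$. Define a strategy $f$ as follows.

- At $Z=0$, offer $\mathit{claim}_c$ if $\mathit{sign}_c$ is the value under $\beta$ of the current variable named $c$, taking the least such $c$. If there is none, offer *go*.
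- At *ask*, after $\mathit{claim}_c$, answer with the value under $\beta$ of the current variable named $c$.
- At $Z=3$, offer *stop* unless the cut is reached by a silent sequence whose *go* is offered by the first item.

In a consistent play the user makes a first move, since he always offers one.

*Suppose that it is $\mathit{claim}_c$, with sign $v$.* Then $\mathit{said}_v$ holds. If $\mathit{late}$ ever holds, he wins. Otherwise no toggle is in progress from then on, so progress forces a halting transition to consume the state of $S$. Meanwhile, $V$ has neither restarted nor output $\#_c$. The current variable named $c$ is thus unchanged, and the user answers $v$ and wins.

*Suppose that it is go.* If *stop* occurs, the sequence played before it was not silent. Both $\mathit{bad}$ and $\mathit{done}$ are then visited, and he wins.

If *stop* never occurs, the play is infinite, and $f$ offers nothing at infinitely many of its cuts with $Z=3$. Each of these is reached by a silent sequence whose *go* was offered by $f$. By Lemmas 2 and 3, this *go* follows the opening letter of an entry $o^j\,w\dashv$ in a valid block, and $w$ is the word of $Y$.

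Since $f$ offered no claim there, $\beta$ falsifies $C_j$. Hence $s_j$ is a prefix of $x$, and $w$ is the code of a node whose parity is a prefix of $x$. These words $w$ are arbitrarily long prefixes of the infinite word of $Y$. So $\mathcal T$ has a branch with parity $x$, a contradiction. ∎

**Proposition 2.** If every $x\in\{0,1\}^\omega$ is the parity of a branch of $\mathcal T$, the user has no winning strategy.

*Proof.* Suppose that $f$ is winning. Let $J_n$ be the index of the word $1^n$, and choose valid blocks $b_n$ with output $M_1\cdots M_{J_n}$. We use the tours of these blocks. An *$(n,j)$-cut* is a cut on the last leg of $\tau_n$ just after $V$ has output an opening letter of $M_j$.

*Step 1: for all large $n$, $f$ offers something at every $(n,j)$-cut.* The sequence $\pi_0$ of Lemma 4 is a play in which the user never moves and $\psi$ never holds. It cannot be consistent with $f$, so the user is finally postponed in it.

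*Step 2: for every $n$ there is $j(n)$, with $|s_{j(n)}|=n$, such that $f$ offers no claim at any $(n,j(n))$-cut.*

For $i<J_n$, let $\theta_i$ be the cut on the last leg of $\tau_n$ just before $V$ begins to output the last letter of $M_{i+1}$. Let $\kappa_i$ be reached from $\theta_i$ by $\mathit{claim}_{i\bmod2}$ and a halting transition. Since $f$ is non-blocking, it offers an answer at $\kappa_i$. Assign one such answer to $\xi_i$.

This gives values to all the variables of the clauses for length $n$. By Lemma 5, one of these clauses, $C_j$, is false. Set $j(n)=j$.

Suppose that $f$ offers $\mathit{claim}_c$ at an $(n,j)$-cut. Follow $\tau_n$ to that cut and perform the claim. If its sign is $\bot$, halt at once and fire an offered answer. Only one target is visited, so this consistent play is lost.

Otherwise the sign is the value $v$ that satisfies the literal of $C_j$ named $c$. Let $\xi_i$ be its variable, so that $i\in\{j-1,j\}$. Continue the actions of $\tau_n$ as far as $\theta_i$, and then halt. These actions remain legal. They include no toggle, restart or output of $\#_c$ by $V$. Hence neither $\mathit{bad}$ nor $\mathit{late}$ holds.

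The claim is independent of the actions of $U$ and $V$, so the cut reached is $\kappa_i$. Fire the answer assigned to $\xi_i$. It differs from $v$, because $C_j$ is false. The claim and the answer thus visit the same target, and the other target is never visited. This consistent play is also lost, which proves Step 2.

*Step 3: a losing play.* By Steps 1 and 2, for all large $n$, $f$ offers *go* at every $(n,j(n))$-cut. By König's lemma there is $x\in\{0,1\}^\omega$ each of whose prefixes is a prefix of $s_{j(n)}$ for infinitely many $n$.

Take a branch with parity $x$, and let $w_k$ be the code of its prefix of length $k$. For each $k$, we have $w_k\in E(s_{j(n)})$ for infinitely many $n$. Choose large indices $n_1<n_2<\cdots$ with $w_k\in E(s_{j(n_k)})$. By Lemma 4(2), each cut $\gamma(n_k,w_k)$ is reached by a silent sequence whose *go* is offered by $f$.

If $f$ offers *stop* at one of these cuts, follow that silent sequence and fire *stop* and *clear*. This is a finite consistent play in which $\varphi$ never holds.

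Otherwise, follow the silent sequence to the first of these cuts, and cross all the others by Lemma 4(3). This is an infinite consistent play in which $\psi$ never holds. Both cases contradict the choice of $f$. ∎

**Theorem 2.** The existence of winning strategies for a distributed net system and an LTL goal is $\Sigma^1_2$-complete. It is already $\Sigma^1_2$-hard for goals $\mathbf F\varphi\wedge\mathbf F\psi$, where $\varphi,\psi$ are state formulas, with one user who moves at most twice in any play.

*Proof.* The construction above is effective, so hardness follows from (T2) and Propositions 1 and 2.

Cuts have effective finite descriptions, so strategies and firing sequences can be coded by sets of integers. Being a non-blocking family of strategies and being a consistent play are arithmetical properties. So is satisfying the goal, uniformly in the goal, by translation to a deterministic Muller automaton. Hence "there are strategies such that every consistent play satisfies the goal" is $\Sigma^1_2$. ∎

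**Corollary 1.** There is a net with one user and a goal $\mathbf F\varphi\wedge\mathbf F\psi$ for which a winning strategy exists, but no winning strategy is hyperarithmetical.

*Proof.* Being a winning strategy is a $\Pi^1_1$ property. By Kleene's theorem, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets [12]. If such strategies always sufficed, a $\Sigma^1_2$-hard problem would be $\Pi^1_1$. ∎

## 5 Nets without uncontrollable cycles

Both reductions use an environment that can run forever while the user waits. Undecidability requires this.

**Theorem 3.** The existence of winning strategies for LTL goals is decidable, for any number of users, on nets in which no reachable marking enables an infinite sequence of uncontrollable transitions.

*Proof.* Call a marking or a cut *quiet* if it enables no uncontrollable transition. A *burst* from a marking is a maximal sequence of uncontrollable transitions, possibly empty, taken up to exchanges of adjacent independent transitions. By König's lemma there are finitely many bursts from each marking.

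Consider the finite game $H$ in which the environment chooses a burst, the team chooses an enabled transition, and so on, forever or until a deadlock. The team wins if the goal holds for every choice of representatives of the bursts. A Büchi automaton can guess representatives that violate the goal, so this condition is $\omega$-regular. Finite games with $\omega$-regular conditions are decidable [7]. We show that the team wins $H$ iff the users win on the unfolding.

Suppose that the users have winning strategies. In $H$, choose the user who has been inactive longest among those who offer something at the current cut, and play one of his offers. Every choice of representatives satisfies progress, since every burst ends in a quiet marking. No user is finally postponed, since one who keeps offering is eventually chosen. All these sequences are therefore consistent plays, and the team wins $H$.

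Conversely, let $g$ win $H$. We claim that at most one history that follows $g$ and ends with a burst leads to a given cut $\gamma$. If there were two, they would have equally many events, so neither would be a prefix of the other. They would first differ in two bursts from the same configuration $D$, with sets of events $D_1\ne D_2$.

The set $D\cup D_1\cup D_2$ is a configuration, since it is causally closed and lies in the configuration of $\gamma$. A minimal event of $D_2\setminus D_1$ would be uncontrollable and enabled after $D\cup D_1$, which is quiet. Hence $D_2\subseteq D_1$. By symmetry $D_1=D_2$, which proves the claim.

At the cut reached by such a history, let the transition chosen by $g$ be the only offer. At other quiet cuts choose any non-blocking offers, and elsewhere offer nothing. Every consistent play is a choice of representatives for a play of $H$ that follows $g$, so it satisfies the goal. ∎

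## 6 Related works and conclusions

The closest works are those of Adobbati, Bernardinello and Pomello. Besides the reduction in [1], they give algorithms for forcing a target transition [2], for a fragment of LTL with memoryless strategies and partial observability [3], and for safety with strategies on classes of markings [4]. Our results show that, with strategies on cuts and an unrestricted environment, no effective reduction to finite game structures can cover two targets or a non-Rabin Muller condition. We know of no earlier undecidability result for this game.

Undecidability is known for games with causal memory, where each of several players sees only his own causal past. Gimbert [11] proves it for asynchronous control games. Finkbeiner, Gieseking, Hecking-Harbusch and Olderog [8] prove it for Petri games with global winning conditions. They count as won the executions that drift out of step, and our formula $\mathit{bad}$ uses the same device. Those proofs rely on several players with different information. Here one user sees every event, and lacks only the order of concurrent ones.

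Using paths through the cuts of a run to encode undecidable problems goes back to work on partial order logics, in particular that of Alur and Peled [6]. The comparison of a claim with an answer adapts the clause–variable test of two-prover proof systems [10]. Here the two provers are the same user at two moments. Completeness at the second level of the analytical hierarchy is known for other finite-state problems, such as universality of infinitary rational relations [9].

One point of our definitions deserves comment. In [1] a play may record only some of its cuts, and one may then require, as in [3], that all its maximal refinements satisfy the goal. Our lower bounds also hold under this reading. It cannot help the user, so only the winning strategies we built need checking. With one user, a consistent play has a consistent maximal refinement, obtained if necessary by passing through infinitely many cuts where nothing is offered. In each consistent play of our strategies, the user moves infinitely often or eventually has no enabled transition. This property depends only on the run, so all the maximal refinements are consistent, and hence won.

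Two questions remain open. For a non-Rabin Muller condition, we have shown that the game is $\Pi^1_1$-hard and in $\Sigma^1_2$, but we have not determined its exact complexity. We also have no classification of the Boolean combinations of reachability goals analogous to Theorem 1.
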